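\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\quad Theorem}[section]
\newtheorem{definition}[theorem]{\quad Definition}
\newtheorem{corollary}[theorem]{\quad Corollary}
\newtheorem{lemma}[theorem]{\quad Lemma}
\newtheorem{example}[theorem]{\quad Example}
\newtheorem{remark}[theorem]{\quad Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CD}{{}_0^C D_t^\alpha}
\date{}

\begin{document}

\centerline{\Large\bf Aperiodic Optimal Regimes in Scalar Autonomous}
\centerline{}
\centerline{\Large\bf Fractional Optimal Control}
\centerline{}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A classical autonomous variational problem with one state variable can be operated optimally, in the long run, at a steady state. We prove that with a Caputo derivative even periodic operation may fail to be optimal. We consider the scalar system $\CD q=cq+u$ with running cost $\frac12u^2+U(q)-hq$. For every $0<\alpha<1$ and $c>0$ we construct an open set of smooth coercive functions $U$ with the following property. For generic $U$ in this set and uncountably many $h$, all regimes of least mean cost cross two fixed levels at incommensurable rates. No asymptotically periodic trajectory then attains the least mean cost.
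\end{abstract}

\section{Introduction}

By Noether's theorem \cite{Noether}, an autonomous variational problem conserves energy. With one degree of freedom this law reduces the motion to a quadrature, and the long-run behaviour of optimal trajectories is correspondingly simple. They are monotone \cite{Hartl}, and the least mean cost is attained at a steady state. For scalar problems of second order, steady states no longer suffice, but Leizarowitz and Mizel proved that periodic trajectories do \cite{LM}. Optimal steady and periodic regimes are the basic objects of turnpike theory \cite{TZ}.

Fractional derivatives were brought into the calculus of variations to describe nonconservative systems \cite{Riewe,Agrawal}, and much work has gone into finding out what time invariance still implies for them. Frederico and Torres \cite{FT} posed the question for optimal control in the sense of Caputo and proposed a substitute for the conserved Hamiltonian. The change of time used in their argument was later found to be faulty \cite{FM,CS}, and other conservation laws, involving integrals or infinite series, have been obtained \cite{AKPS,BCG}. These identities do not tell us what an optimal trajectory does in the long run. For the fractional Laplacian plus a potential, periodic local minimizers are constant \cite{CCM}. For several one-dimensional energies with competing interactions, minimizers are known to be periodic \cite{GLL,DPPS}.

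Here we show that no such simple description holds for Caputo problems. One state variable, a linear unstable system and a quadratic control cost are enough, at every order $0<\alpha<1$, to produce smooth autonomous problems with no optimal steady or periodic regime (Theorem~\ref{thm:main}). They occur in a generic member of an open set of one-parameter families. This is unrelated to the known absence of exactly periodic solutions of Caputo equations \cite{TH}, which is an effect of the initial time: we also exclude asymptotically periodic trajectories (Corollary~\ref{cor:main}).

The reason is that the statistics of an optimal regime generically cannot jump when the parameter varies. A ratio of crossing rates must therefore pass through irrational values. The principle that long-range repulsion forbids jumps of a mean value comes from statistical mechanics \cite{vE,SK,BCK}, where aperiodic ground states of lattice models are also well known \cite{BB}. In our problem there is no lattice, and crossing rates are not averages of the running cost. The main step is to recover them from the response to rapidly oscillating perturbations of $U$. We also use ideas from Ma\~n\'e's generic uniqueness theorem \cite{Mane} and from nonlocal elliptic theory \cite{CSV,CaS,Kassmann}.

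\section{Fractional Derivatives}

We fix $0<\alpha<1$ and recall the notions we need (see \cite{SKM}). We write $X=C_b^\infty(\R)$ for the Fr\'echet space of smooth functions that are bounded together with all their derivatives, and $x_\pm=\max\{\pm x,0\}$.

\begin{definition}[Caputo derivative]
For $f\in L^2(0,T)$, the relations $\CD q=f$, $q(0)=q_0$ mean that
\[
q(t)=q_0+\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}f(s)\,ds .
\]
\end{definition}

\begin{definition}[derivative with infinite memory]
For $q\in X$,
\[
Dq(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{q(t)-q(t-s)}{s^{1+\alpha}}\,ds .
\]
This is the Fourier multiplier with symbol $(i\omega)^\alpha$. If $q$ is constant on $(-\infty,0]$, then $Dq=\CD q$ for $t>0$.
\end{definition}

\begin{remark}\label{rem:mult}
Let $M$ be a Fourier multiplier whose symbol $m$ satisfies, for all $j\ge0$,
\[
|(m-m(0))^{(j)}(\omega)|\le C_j|\omega|^{\alpha-j}\ \ (0<|\omega|\le1),\qquad
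|m^{(j)}(\omega)|\le C_j|\omega|^{-2\alpha-j}\ \ (|\omega|\ge1).
\]
By dyadic decomposition, $M$ has an integrable kernel and gains $2\alpha$ derivatives in the H\"older--Zygmund scale. If the frequencies $|\omega|\lesssim\Lambda$ are smoothly removed, its norm on $L^\infty$ is $O(\Lambda^{-2\alpha})$. If $m$ is also smooth at $0$, the standard asymptotic expansion \cite[Ch.~VIII]{Taylor} gives
\begin{equation}\label{eq:wkb}
M(be^{i\lambda S})=m(\lambda S')\,be^{i\lambda S}+O(\lambda^{-1-2\alpha})\quad\text{in }L^\infty ,
\end{equation}
uniformly for real $b,S$ in bounded subsets of $X$ with $|S'|$ bounded away from zero on the support of $b$.
\end{remark}

\section{Main Results}

Our goal is Theorem~\ref{thm:main}. We first describe the long-horizon limit. We then prove that optimal regimes cannot jump, and finally construct the cost. The problem, a special case of the one in \cite{FT}, is
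\begin{gather}
I_T[q,u]=\int_0^T\Big(\tfrac12u^2+U(q)-hq\Big)dt\longrightarrow\min, \tag{$P$}\label{P}\\
\CD q=cq+u,\qquad q(0)=q_0. \notag
\end{gather}
Here $q$ and $u$ are scalar, $h\in\R$, and $c>0$ throughout this section. A pair $(q,u)$ solving the control system with $u\in L^2_{\rm loc}$ is a \emph{process}. We call $U$ \emph{admissible} if $U'(x)-k_0x$ belongs to $X$ for some $k_0>0$. We put
\[
W(x)=U(x)+\tfrac12c^2x^2,\qquad k=k_0+c^2,\qquad \gamma=c\cos\frac{\pi\alpha}2>0,
\]
and
\[
a(\omega)=|(i\omega)^\alpha-c|^2-c^2=|\omega|^{2\alpha}-2\gamma|\omega|^\alpha .
\]
The multiplier with symbol $a$ is
\[
Aq(t)={\rm p.v.}\!\int\big(q(t)-q(t+s)\big)K(s)\,ds,\qquad
K(s)=\frac{\kappa_1}{|s|^{1+2\alpha}}-\frac{\kappa_2}{|s|^{1+\alpha}},
\]
with constants $\kappa_1,\kappa_2>0$. Since $a\ge-\gamma^2>-k$, Remark~\ref{rem:mult} applies to $G=(A+k)^{-1}$.

\begin{definition}[regime]
A \emph{regime} is a stationary random function $q$ in $L^2_{\rm loc}(\R)$, identified with its law, whose spectral measure $\sigma$ satisfies $\int(1+|\omega|^{2\alpha})\,d\sigma<\infty$. Here $\E[q(s)q(0)]=\int\cos(\omega s)\,d\sigma$, and in expectations we omit the time when it is $0$. The control is $u=Dq-cq$ and the \emph{mean cost} is
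\begin{equation}\label{eq:J}
\begin{split}
J(q)&=\E\big[\tfrac12u^2+U(q)-hq\big]\\
&=\tfrac14\int K(s)\,\E\big[(q(s)-q(0))^2\big]ds+\E[W(q)-hq].
\end{split}
\end{equation}
A regime is \emph{optimal} if it attains $e=e(U,h)=\inf J$. It is \emph{steady} if it is a constant, and \emph{periodic} if it is a periodic function shifted by a uniformly distributed phase.
\end{definition}

\begin{remark}\label{rem:cond}
The mean cost is affine in the law. Hence an optimal regime, conditioned on a shift-invariant event of positive probability, is again optimal.
\end{remark}

\begin{lemma}[lower semicontinuity]\label{lem:lsc}
A sequence of regimes with mean costs bounded above has a subsequence converging in law in $L^2_{\rm loc}$ to a regime $q$, with $J(q)$ at most the lower limit of these costs. In particular, optimal regimes exist. The same holds for processes on $[0,T_n]$, $T_n\to\infty$, shifted by a uniformly distributed time in $[0,T_n]$, with $I_{T_n}/T_n$ in place of the mean cost.
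\end{lemma}

\begin{proof}
The cost controls the means of $q_n^2$ and $u_n^2$. Extend a process to $\R$ as
\[
q_0+(D+1)^{-1}\big[(q_n-q_0+cq_n+u_n)1_{[0,T_n]}\big].
\]
This agrees with $q_n$ on $[0,T_n]$ by causality, and $\|q_n-q_0\|^2_{H^\alpha(\R)}\le CT_n$. In both cases, therefore, $\E\|q_n\|^2_{H^\alpha(t,t+1)}$ is bounded uniformly in $t$ and $n$. The laws are tight, and any limit $q$ is stationary.

Let $\varrho\ge0$ be a mollifier supported in $[0,1]$. The function $(D-c)\varrho$ is $O(|t|^{-1-\alpha})$, so $(\varrho*u_n)(0)=((D-c)\varrho*q_n)(0)$ converges in law. The inequalities of Fatou and Jensen bound $\int|\hat\varrho|^2|(i\omega)^\alpha-c|^2d\sigma$ by the lower limit of the means of $u_n^2$. Let $\varrho$ tend to the Dirac mass. The remaining term $U(q)-hq$ is continuous and bounded below, so Fatou's lemma applies to it too.
\end{proof}

\begin{definition}[stable extremal]
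An \emph{extremal} is a function $q\in X$ such that
\begin{equation}\label{eq:EL}
Aq+W'(q)=h .
\end{equation}
It is \emph{stable} if $Q_q(\varphi)=\langle A\varphi,\varphi\rangle+\int W''(q)\varphi^2\ge0$ for all $\varphi\in H^\alpha(\R)$.
\end{definition}

\begin{remark}
Equation \eqref{eq:EL} is the Hamiltonian system of \cite{FT}, written on the whole line, after elimination of the adjoint variable $p=-u$.
\end{remark}

\begin{lemma}[necessary conditions]\label{lem:nec}
Almost every path of an optimal regime is a stable extremal. If $U_n-U\to0$ in $X$ and $h_n\to h$, then the extremals of $(U_n,h_n)$ are bounded in $X$. Optimal regimes of $(U_n,h_n)$ converge along a subsequence, in law in $C^\infty(\R)$, to an optimal regime of $(U,h)$.
\end{lemma}

\begin{proof}
Let $\varphi\in C_c^\infty(\R)$, let $F$ be a bounded Borel function of the path, and let $\zeta$ be uniform on $[0,1]$ and independent of $q$. Put
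\[
\Phi(t)=\sum_{j\in\mathbb Z}\epsilon_j\,F\big(q(\cdot+j+\zeta)\big)\,\varphi(t-j-\zeta),
\]
where the $\epsilon_j$ are either all equal to $1$ or independent fair signs. Then $q+s\Phi$ is a regime. With the first choice, the derivative of $J(q+s\Phi)$ at $s=0$ is
\[
\E\Big[F(q)\int\big(qA\varphi+(W'(q)-h)\varphi\big)\Big].
\]
With the second choice, its second derivative is $\E[F(q)^2Q_q(\varphi)]$. Since $F$ is arbitrary, we obtain stability and the weak form of \eqref{eq:EL} almost surely.

Let $g(x)=h+kx-W'(x)$, so that $g\in X$. The stationary function $q-Gg(q)$ is annihilated by $A+k$, so its spectral measure vanishes. Thus
\begin{equation}\label{eq:fix}
q=Gg(q).
\end{equation}
Every extremal also satisfies \eqref{eq:fix}. Iterating the gain of derivatives bounds $\|q\|_{C^m}$ in terms of $\|g\|_{C^{m+1}}$, which gives smoothness and compactness. Limits are optimal because \eqref{eq:J} passes to the limit by dominated convergence, while $e$ is concave in $h$ and $1$-Lipschitz in $U$ for the uniform norm.
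\end{proof}

\begin{lemma}[long horizons]\label{lem:hor}
For every $q_0$ we have $T^{-1}\inf I_T\to e$, and some process on $[0,\infty)$ satisfies $I_T/T\to e$.
\end{lemma}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:lsc}. Take an optimal regime $q$ and a smooth $\chi$ equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. The Caputo derivative of $q_0+\chi(q-q_0)$ is $Dq+O((1+t)^{-\alpha})$. By the ergodic theorem, the average cost of this process converges almost surely to a random variable with mean $e$. By the lower bound, this variable equals $e$.
\end{proof}

The next result is false for $\alpha=1$ (see Example~\ref{ex:two}).

\begin{theorem}[optimal regimes do not jump]\label{thm:nojump}
Let $0<\alpha<1$ and $c>0$.
\begin{itemize}
\item[(i)] For every admissible $U$ and every $h$, all optimal regimes have the same mean $\E[q]$.
\item[(ii)] For every admissible $U_0$, there is a residual set of $U\in U_0+X$ such that, for all $h\in\R$ simultaneously, all optimal regimes give $q(0)$ the same distribution $\mu_h$. This distribution is weakly continuous in $h$.
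\end{itemize}
\end{theorem}

\begin{proof}
(i) Take two optimal regimes $q_1,q_2$, realized independently, with means $m_1,m_2$. Let $\chi$ be the indicator of $\bigcup_j[2j\ell,(2j+1)\ell]$, mollified at scale $1$ and shifted by an independent uniform phase. Consider the regime $q=\chi q_1+(1-\chi)q_2$. Write $d(s),d_1(s),d_2(s)$ for the mean square increments of $q,q_1,q_2$. The paths are uniformly bounded and Lipschitz, and the transition layers occupy a fraction $O(1/\ell)$ of the time. Therefore
\[
d(s)-\tfrac12\big(d_1(s)+d_2(s)\big)=
\begin{cases}
O(s^2/\ell),&|s|\le1,\\
\Pi(s/\ell)Z(s)+O(1/\ell),&|s|>1.
\end{cases}
\]
Here $\Pi(y)={\rm dist}(y,2\mathbb Z)$ is the probability that times $0$ and $\ell y$ lie in blocks of different kinds, and
\[
Z(s)=\E\big[(q_1(s)-q_2(0))^2\big]-\tfrac12\big(d_1(s)+d_2(s)\big)=\int\cos(\omega s)\,d\sigma_{12},
\]
where $\sigma_{12}$ is the spectral measure of $q_1-q_2$. By \eqref{eq:J},
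\[
J(q)-e=\tfrac14\int_{|s|>1}K(s)\Pi(s/\ell)Z(s)\,ds+O(1/\ell).
\]
The first term of $K$ contributes $O(\ell^{-2\alpha}+\ell^{-1}\log\ell)=o(\ell^{-\alpha})$. In the second put $s=\ell y$. Since $\alpha<1$, the function $|y|^{-1-\alpha}\Pi(y)$ is integrable. The Riemann--Lebesgue lemma and dominated convergence give
\[
0\le\lim_{\ell\to\infty}\ell^\alpha\big(J(q)-e\big)
=-\frac{\kappa_2}4\,\sigma_{12}(\{0\})\int\frac{\Pi(y)}{|y|^{1+\alpha}}\,dy .
\]
As $\sigma_{12}(\{0\})\ge(m_1-m_2)^2$, the means are equal.

(ii) Fix $\theta\in C_c^\infty(\R)$, rationals $r<r'$ and $n\in\mathbb N$. Let $\mathcal F$ be the set of $U$ that have, for some $|h|\le n$, one optimal regime with $\E[\theta(q)]\le r$ and another with $\E[\theta(q)]\ge r'$. It is closed by Lemma~\ref{lem:nec}. Since a countable dense family of $\theta$ suffices, we need only show that $\mathcal F$ has empty interior.

Fix $U$ and let $m(s,h)$ be the optimal mean for $(U+s\theta,h)$. By (i) and Lemma~\ref{lem:nec}, it is uniformly continuous on $[0,1]\times[-n,n]$. Suppose that $0\le s<s'\le1$ and that $U+s\theta$ and $U+s'\theta$ lie in $\mathcal F$, with parameters $h$ and $h'$. Choose an optimal regime with $\E[\theta(q)]\le r$ for the first problem and one with $\E[\theta(q)]\ge r'$ for the second. Using each as a competitor for the other and adding, we get
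\[
(r'-r)|s'-s|\le|h'-h|\,|m(s',h')-m(s,h)|.
\]
This gives first $|s'-s|\le C|h'-h|$, and then $|s'-s|=o(|h'-h|)$ uniformly. Cutting $[-n,n]$ into short intervals, we see that $\{s\in[0,1]:U+s\theta\in\mathcal F\}$ has measure zero. So $\mathcal F$ has empty interior. Continuity of $\mu_h$ follows from uniqueness and Lemma~\ref{lem:nec}.
\end{proof}

The distribution $\mu_h$ records how long a regime stays near a level, but not how often it crosses that level. We now obtain this second quantity.

\begin{lemma}[generic uniqueness of crossing rates]\label{lem:rates}
Let $U_0$ be admissible, $\mathcal O\subset U_0+X$ open, $H$ a compact interval, and $B$ a finite union of compact intervals. Suppose that for some $v_0>0$, all stable extremals of all $(U,h)\in\mathcal O\times H$ satisfy
\begin{equation}\label{eq:trans}
|q'(t)|\ge v_0\quad\text{whenever }q(t)\in B .
\end{equation}
Then for a residual set of $U\in\mathcal O$, every $h\in H$ and every $\theta\in C_c^\infty({\rm int}\,B)$, the number $\E[\theta(q)|q'|]$ is the same for all optimal regimes.
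\end{lemma}

\begin{proof}
Put $M_j(q;\theta)=\E[\theta(q)|q'|^{-2\alpha j}]$. Let $\mathcal G_j$ be the set of $U\in\mathcal O$ for which $M_j(\cdot\,;\theta)$ is constant on the optimal regimes, for each $h\in H$ and each $\theta$. We prove by induction that every $\mathcal G_j$ is residual. The lemma then follows by approximating $y^{-1/(2\alpha)}$ by polynomials on a compact subinterval of $(0,\infty)$.

The case $j=0$ is Theorem~\ref{thm:nojump}. Assume that $\mathcal G_j$ is residual, and fix $\theta$ and $\eta>0$. Let $\mathcal V$ be the set of $U\in\mathcal O$ such that, for every $h\in H$, the oscillation of $M_{j+1}(\cdot\,;\theta)$ over the optimal regimes is less than $\eta$. It is open by Lemma~\ref{lem:nec}, and it suffices to prove that it is dense.

Fix $U\in\mathcal O$ and an integer $N\ge6$, and put
\[
\varepsilon=\lambda^{-N},\qquad
U_\lambda(x)=U(x)+\frac\varepsilon\lambda\,\theta(x)\sin\lambda x,\qquad f=U_\lambda'-U'.
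\]
As $\lambda\to\infty$ we have $\|U_\lambda-U\|_{C^N}\to0$. So $U_\lambda$ lies in any prescribed neighbourhood of $U$ if first $N$ and then $\lambda$ are large. Choose $\theta_1\in C_c^\infty({\rm int}\,B)$ equal to $1$ on the support of $\theta$. We claim that
\begin{equation}\label{eq:resp}
M_j(q;\theta_1\sin\lambda x)=-\tfrac12(1+2\alpha j)\,\varepsilon\lambda^{1-2\alpha}\big(M_{j+1}(q;\theta)+o(1)\big),
\end{equation}
uniformly over $h\in H$ and over the optimal regimes $q$ of $(U_\lambda,h)$.

\emph{Step 1: the smooth part of a path.} Let $g$ be the function in \eqref{eq:fix} for $(U,h)$, so that $q=G(g(q)-f(q))$. Fix an even smooth low-frequency cutoff $P$, independent of $\lambda$, so wide that $R=(1-P)G$ satisfies $\|R\|_{L^\infty\to L^\infty}\|g'\|_\infty\le\frac12$. The contraction principle defines a bounded $S$ by
\[
S=Pq+Rg(S).
\]
The map $q\mapsto S$ commutes with shifts, so $(q,S)$ is stationary. The paths $q$ are uniformly bounded. Hence $Pq$, and by iteration $S$, are bounded in $X$ uniformly in $\lambda$. The remainder $r=q-S$ solves
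\begin{equation}\label{eq:r}
r=R\big(g(q)-g(S)\big)-Rf(q).
\end{equation}
This equation and its derivative give $\|r\|_\infty\le C\varepsilon$ and $\|r'\|_\infty\le C\varepsilon\lambda$. By \eqref{eq:trans}, for large $\lambda$ we have $|S'|\ge v_0/2$ wherever $S\in{\rm supp}\,\theta_1$.

\emph{Step 2: the remainder.} Let
\[
r_0=-\varepsilon|\lambda S'|^{-2\alpha}\theta(S)\cos\lambda S .
\]
The symbol of $R$ is smooth and asymptotic to $|\omega|^{-2\alpha}$. By \eqref{eq:wkb},
\[
Rf(S)=-r_0+o(\varepsilon\lambda^{-2\alpha}),\qquad R(g'(S)r_0)=O(\varepsilon\lambda^{-4\alpha}).
\]
Equation \eqref{eq:r} reads $r=R(g'(S)r)-Rf(S)+O(\varepsilon^2\lambda)$. Since $Rg'(S)$ has norm at most $\frac12$, we obtain $\|r-r_0\|_\infty=o(\varepsilon\lambda^{-2\alpha})$.

\emph{Step 3: averaging.} Let $F(x,v)=\theta_1(x)\sin(\lambda x)|v|^{-2\alpha j}$, modified smoothly for $|v|<v_0/2$. The derivative of a stationary function that is bounded in $X$ has mean zero, so we may integrate by parts under $\E$. Taylor's formula gives
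\[
\E[F(q,q')]=\E[F(S,S')]+\E\Big[\Big(F_x-\frac d{dt}F_v\Big)r\Big]+O(\varepsilon^2\lambda^4),
\]
where the derivatives of $F$ are evaluated at $(S,S')$. Moreover,
\[
F_x-\frac d{dt}F_v=(1+2\alpha j)\lambda\,\theta_1(S)|S'|^{-2\alpha j}\cos\lambda S+O(1).
\]
Repeated integration by parts shows that $\E[F(S,S')]$ decays faster than any power of $\lambda$. It also lets us replace $\cos^2\lambda S$ by $\frac12$ after inserting $r_0$ for $r$. Since $\|q-S\|_{C^1}\to0$ and $\varepsilon^2\lambda^4=o(\varepsilon\lambda^{1-2\alpha})$, this proves \eqref{eq:resp}.

\emph{Step 4: density.} Fix $\lambda$ so large that the term $o(1)$ in \eqref{eq:resp} has modulus less than $\eta/2$. Choose $U^n\in\mathcal G_j$ tending to $U_\lambda$. If $U^n\notin\mathcal V$ for infinitely many $n$, Lemma~\ref{lem:nec} yields $h\in H$ and two optimal regimes of $(U_\lambda,h)$ with the same left-hand side in \eqref{eq:resp}, whose values of $M_{j+1}(\cdot\,;\theta)$ differ by at least $\eta$. This is impossible, so $\mathcal V$ is dense.
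\end{proof}

We now construct a cost to which Lemma~\ref{lem:rates} applies. Fix $k>c^2$.

\begin{lemma}[a priori bound]\label{lem:bound}
There are $k_+\in(0,\gamma^2)$ and $C_0$, depending only on $\alpha,c,k$, with the following property. If
\begin{equation}\label{eq:struct}
xW'(x)\ge kx_-^2+k_+x_+^2-(k+1)|x|\qquad(x\in\R),
\end{equation}
then every extremal satisfies
\[
\|q\|_\infty+\sup_t\|q\|_{H^\alpha(t,t+1)}\le C_0(1+|h|).
\]
\end{lemma}

\begin{proof}
Let $t_0=\pi\gamma^{-1/\alpha}$. Then $|1+e^{i\omega t_0}|^2\le C(|\omega|^\alpha-\gamma)^2=C(a(\omega)+\gamma^2)$. Also, every function $w$ satisfies $w_+(t)\le|w(t)+w(t+t_0)|+w_-(t+t_0)$. Therefore
\[
\langle(A+\gamma^2)w,w\rangle+(k-\gamma^2)\|w_-\|_2^2
\]
controls $\|w\|_2^2$, and hence $\|w\|^2_{H^\alpha}$. For $k_+$ slightly below $\gamma^2$ we obtain
\begin{equation}\label{eq:coer}
\|w\|_{H^\alpha}^2\le C\big(\langle Aw,w\rangle+k\|w_-\|_2^2+k_+\|w_+\|_2^2\big).
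\end{equation}
We localize by means of the identity
\begin{equation}\label{eq:IMS}
\langle A(\chi q),\chi q\rangle=\langle Aq,\chi^2q\rangle
+\tfrac12\iint q(t)q(s)\big(\chi(t)-\chi(s)\big)^2K(t-s)\,dt\,ds .
\end{equation}
Let $\ell\ge1$ and $m^2=\sup_{t}\ell^{-1}\int_{t}^{t+\ell}q^2$. Let $\chi$ be a cutoff at scale $\ell$, equal to $1$ on $[t_1,t_1+\ell]$. We have
\[
\int\big(\chi(t)-\chi(s)\big)^2|K(t-s)|\,ds\le C\ell^{-\alpha}\big(1+|t-t_1|/\ell\big)^{-1-\alpha},
\]
so the double integral in \eqref{eq:IMS} is at most $C\ell^{1-\alpha}m^2$. From \eqref{eq:EL}, \eqref{eq:struct} and \eqref{eq:coer},
\[
\|\chi q\|^2_{H^\alpha}\le C\ell^{1-\alpha}m^2+C(1+|h|)\ell m .
\]
Take the supremum over $t_1$ and fix $\ell$ large. This gives $m\le C(1+|h|)$, and then the $H^\alpha$ bound.

Passing to a limit of translates, we may assume that $|q(0)|=\|q\|_\infty>0$. Choose $r>0$ so small that $K>0$ on $(0,r]$ and $\int_{|s|>r}K\ge1$. Then
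\[
\|q\|_\infty-Cm\le{\rm sign}(q(0))\,Aq(0)\le|h|+k+1 .\qedhere
\]
\end{proof}

Choose a smooth $W_0$ on $(-\infty,3]$ with $W_0(0)=W_0'(0)=0$ and $k_+\le W_0''\le k$, such that $W_0''=k$ on $(-\infty,-1]$ and $W_0''=k_+$ on $[0,3]$. Let $U_0=W_0-\frac12c^2x^2$, and set
\[
h_0=1+W_0(3)-\min_{x\le2}U_0(x)>0,\qquad b_1=1,\qquad b_2=C_0(1+h_0)+3 .
\]
Extend $W_0$ smoothly to $\R$, keeping $k_+\le W_0''\le k$, with $W_0''=k_+$ on $[0,b_2+1]$ and $W_0''=k$ on $[b_2+2,\infty)$. Then $U_0$ is admissible.

\begin{lemma}[excluded ranges]\label{lem:range}
There are $h_1>h_0$ and $\eta_0>0$ such that, for every $U\in U_0+X$ with $\|U-U_0\|_\infty\le3\eta_0$:
\begin{itemize}
\item[(i)] if $h\in H=[h_0,h_1]$, no optimal regime is confined to $(-\infty,2]$, and none is confined to $[0,b_2]$;
\item[(ii)] if $h=h_1$, no optimal regime is confined to $(-\infty,b_2]$.
\end{itemize}
\end{lemma}

\begin{proof}
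It suffices to show that for $U=U_0$ the costs of these regimes exceed $e$ by a fixed positive amount. A regime confined to $(-\infty,2]$ costs at least $\min_{x\le2}U_0-2h$. For $h\ge h_0$, this exceeds the cost $W_0(3)-3h$ of the steady regime $3$ by at least $1$. Comparison with the steady regime $b_2+1$ gives (ii) in the same way, for large $h_1$.

An extremal with values in $[0,b_2]$ is not stable, because $a+k_+$ takes negative values. By Lemma~\ref{lem:lsc}, the least cost among regimes confined to $[0,b_2]$ is attained, so by Lemma~\ref{lem:nec} it exceeds $e$. The difference is continuous in $h$, and thus has a positive minimum on $H$.
\end{proof}

Let $\varsigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-3]$ and to $1$ on $[3,\infty)$, with $\varsigma''<0$ on $[-2,2]$. For $0<\delta<1/6$ we add two steep steps to the cost:
\begin{equation}\label{eq:Ustar}
U_*(x)=U_0(x)+\eta_0\,\varsigma\Big(\frac{x-b_1}\delta\Big)+\eta_0\,\varsigma\Big(\frac{x-b_2}\delta\Big).
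\end{equation}
We write $B_i=[b_i-\delta,b_i+\delta]$. The steps are nondecreasing and lie in $x>0$. Consequently \eqref{eq:struct} holds, whatever $\delta$ is, for every $U$ with $\|U'-U_*'\|_\infty\le1$.

\begin{lemma}[transversality]\label{lem:trans}
If $\delta$ is small enough, every stable extremal of $(U_*,h)$ with $h\in H$ satisfies $q'(t)\ne0$ whenever $q(t)\in B_1\cup B_2$.
\end{lemma}

\begin{proof}
All constants below are independent of $\delta$, $h$ and $q$. The function $v=q'$ solves $Av+W''(q)v=0$. Put $K_0(s)=\max\{K(s),\frac12\kappa_1|s|^{-1-2\alpha}\}$, and fix $r>0$ such that $K_0=K$ for $|s|\le4r$.

\emph{Step 1: a consequence of stability} (compare \cite{CSV}). Let $\chi\ge0$ be a cutoff equal to $1$ on $[-r,r]$ and supported in $[-2r,2r]$. Put $\Psi(t,s)=(\chi(t)-\chi(s))^2K(t-s)$. Identity \eqref{eq:IMS} for $v$ and two integrations by parts give
\[
Q_q(\chi v)=\tfrac12\iint v(t)v(s)\Psi=-\tfrac14\iint\big(q(t)-q(s)\big)^2\,\partial_t\partial_s\Psi .
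\]
The boundary terms near the diagonal are $O(|t-s|^{2-2\alpha})$ and disappear. The function $\partial_t\partial_s\Psi$ vanishes unless $t$ or $s$ lies in $[-2r,2r]$, and it is bounded by $C(|t-s|^{-1-2\alpha}+|t-s|^{-1-\alpha})$. Hence $Q_q(\chi v)\le C$ by Lemma~\ref{lem:bound}. On the other hand,
\[
0\le Q_q(\chi|v|)=Q_q(\chi v)-4\iint(\chi v_+)(t)\,(\chi v_-)(s)\,K(t-s)\,dt\,ds .
\]
It follows that
\begin{equation}\label{eq:prod}
\int_{-r}^r\int_{-r}^r\frac{v_+(t)v_-(s)}{|t-s|^{1+2\alpha}}\,dt\,ds\le C .
\end{equation}
The integrals of $v_+$ and $v_-$ over $[-r,r]$ thus have bounded product and bounded difference. By translation,
\begin{equation}\label{eq:BV}
\sup_t\int_t^{t+1}|v|\le C .
\end{equation}

\emph{Step 2: rescaling.} Suppose that $q(0)\in B_i$ and $v(0)=0$. Put
\[
\tau=\delta^{1/\alpha},\quad w(s)=v(\tau s),\quad \rho(s)=(1+s^2)^{-1/2-\alpha},\quad Y_\pm=\int w_\pm\rho .
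\]
For small $\delta$ we have $|W''|\le C\tau^{-2\alpha}$ everywhere, and $W''\le-C^{-1}\tau^{-2\alpha}$ on $[b_i-2\delta,b_i+2\delta]$. Testing stability with a bump function shows that $q$ leaves this interval at some time $|t|\le C\tau$. Therefore
\begin{equation}\label{eq:low}
Y_++Y_-\ge C^{-1}\delta/\tau=C^{-1}\tau^{\alpha-1}.
\end{equation}
Let $A_\tau$ be defined like $A$, with the kernel $K_\tau(y)=\tau^{1+2\alpha}K_0(\tau y)$, which is comparable to $|y|^{-1-2\alpha}$. Since $|K-K_0|(s)\le C(1+|s|)^{-1-\alpha}$, the equation for $v$ and \eqref{eq:BV} imply
\begin{equation}\label{eq:ineq}
|A_\tau w|\le C|w|+C\tau^{2\alpha}.
\end{equation}

\emph{Step 3: a Harnack inequality} (compare \cite{CaS,Kassmann}). We first show that
\begin{equation}\label{eq:sup}
\rho\,w_-\le C(Y_-+\tau^{2\alpha}).
\end{equation}
If $w_-\not\equiv0$, let $s_1$ maximize $\rho w_-$, and put $y_1=w_-(s_1)$. The function $y_1\rho(s_1)/\rho$ touches $-w$ from above at $s_1$, and its second derivative is $O(y_1)$ on $[s_1-1,s_1+1]$. So for $0<\epsilon<1$,
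\[
-A_\tau w(s_1)\ge-Cy_1+y_1\int_{|y|>\epsilon}K_\tau-\int_{|y|>\epsilon}w_-(s_1+y)K_\tau(y)\,dy .
\]
Fixing $\epsilon$ small and using \eqref{eq:ineq}, we get $y_1\le C\int w_-(s_1+y)\rho(y)\,dy+C\tau^{2\alpha}$. Since $\rho(s_1)\rho(y)\le C\rho(s_1+y)$, this proves \eqref{eq:sup}.

Now let $m=\max_{[-2,2]}w_-$. Take a smooth $\beta$ with $0\le\beta\le1$, $\beta(0)=0$ and $\beta=1$ outside $(-1,1)$. The function $z=w+m\beta$ vanishes at $0$ and is nonnegative for $1\le|s|\le2$. Its minimum over $[-2,2]$ is therefore attained at some $s_2\in[-1,1]$, where $-m\le w(s_2)\le z(s_2)\le0$. We have $z-z(s_2)\ge w_+$ on $[-2,2]$, and $z-z(s_2)\ge w$ elsewhere. Together with \eqref{eq:ineq}, this gives
\[
C^{-1}Y_+-CY_-\le-A_\tau z(s_2)\le C(m+\tau^{2\alpha}).
\]
By \eqref{eq:sup}, $Y_+\le C(Y_-+\tau^{2\alpha})$. The same argument applies to $-w$.

\emph{Step 4: conclusion.} By Step 3 and \eqref{eq:low}, both $Y_+$ and $Y_-$ are at least $C^{-1}\tau^{\alpha-1}$ for small $\tau$. By \eqref{eq:BV}, the region $|s|>r/\tau$ contributes only $O(\tau^{2\alpha})$ to them. Since $|s-s'|^{-1-2\alpha}\ge\rho(s)\rho(s')$, the integral in \eqref{eq:prod} is at least
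\[
C^{-1}\tau^{1-2\alpha}\,\tau^{2\alpha-2}=C^{-1}\tau^{-1}.
\]
For small $\delta$ this contradicts \eqref{eq:prod}.
\end{proof}

From now on $\delta$ is fixed as in Lemma~\ref{lem:trans}.

\begin{definition}[crossing rate]
For a regime with continuous paths and $i=1,2$, the \emph{crossing rate} $N_i$ is the expected number of times $t\in[0,1)$ at which $q(t)=b_i$.
\end{definition}

\begin{theorem}[aperiodic optimal regimes]\label{thm:main}
Let $0<\alpha<1$ and $c>0$. There are an open neighbourhood $\mathcal O$ of the admissible cost $U_*$ in $U_*+X$ and a residual set $\mathcal G\subset\mathcal O$ such that every $U\in\mathcal G$ has a nondegenerate interval $[h_*,h^*]$ with the following properties:
\begin{itemize}
\item[(i)] for each $h\in[h_*,h^*]$, all optimal regimes have the same finite crossing rates $N_1(h)>0$ and $N_2(h)$;
\item[(ii)] the ratio $N_2(h)/N_1(h)$ is continuous, vanishes at $h_*$, and is positive on $(h_*,h^*]$.
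\end{itemize}
The ratio is therefore irrational for uncountably many $h$. For these $h$, no steady or periodic regime is optimal.
\end{theorem}

\begin{proof}
Put $B=B_1\cup B_2$. Condition \eqref{eq:trans} holds for some $v_0>0$ and some neighbourhood $\mathcal O$ of $U_*$. Otherwise the bounds of Lemma~\ref{lem:nec} would give, in the limit, a stable extremal contradicting Lemma~\ref{lem:trans}. Shrink $\mathcal O$ so that $\|U-U_*\|_\infty\le\eta_0$ and $\|U'-U_*'\|_\infty\le1$ on it. Then Lemmas~\ref{lem:bound} and~\ref{lem:range} apply to all $U\in\mathcal O$. Let $\mathcal G$ be the intersection of the residual sets given by Theorem~\ref{thm:nojump} and Lemma~\ref{lem:rates}, and fix $U\in\mathcal G$.

By \eqref{eq:trans}, a path of an optimal regime that meets $B_i$ crosses it monotonically in bounded time. All levels of $B_i$ are thus crossed at the same rate. A change of variables gives $N_i=\E[\theta_i(q)|q'|]$ for any $\theta_i\in C_c^\infty({\rm int}\,B_i)$ with integral $1$. By Lemmas~\ref{lem:rates} and~\ref{lem:nec}, $N_1$ and $N_2$ are well-defined continuous functions of $h\in H$.

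The set $\{h\in H:\mu_h((b_2,\infty))=0\}$ is closed. It contains $h_0$, by Lemma~\ref{lem:bound} and the choice of $b_2$. It does not contain $h_1$, by Lemma~\ref{lem:range}(ii). Let $h_*<h_1$ be its largest element.

At $h_*$, almost every path satisfies $q\le b_2$, and hence $q<b_2$ by \eqref{eq:trans}. So $N_2(h_*)=0$. If $N_1(h_*)$ were also zero, almost every path would stay in $(-\infty,b_1)$ or stay in $(b_1,b_2)$. By Remark~\ref{rem:cond}, this contradicts Lemma~\ref{lem:range}(i). Thus $N_1(h_*)>0$.

By continuity, there is $h^*\in(h_*,h_1]$ such that $N_1(h)>0$ and $\mu_h((-\infty,b_2))>0$ on $[h_*,h^*]$. Let $h_*<h\le h^*$. Then $\mu_h$ charges both sides of $b_2$. If $N_2(h)=0$, almost every path would stay on one side. Conditioning on each side would give two optimal regimes with different means, contrary to Theorem~\ref{thm:nojump}. Hence $N_2(h)>0$, and (i) and (ii) are proved.

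Finally, an optimal steady regime has $N_1=0$ by \eqref{eq:trans}. For an optimal regime of period $L$, both $LN_1$ and $LN_2$ are integers. Neither case is possible when $N_1>0$ and $N_2/N_1$ is irrational.
\end{proof}

As a corollary we return to the Caputo problem itself.

\begin{corollary}[periodic operation is strictly worse]\label{cor:main}
Let $0<\alpha<1$ and $c>0$. Take $U\in\mathcal G$ and $h\in[h_*,h^*]$ with $N_2(h)/N_1(h)$ irrational. For every $q_0$, the least long-run average cost of \eqref{P} equals $e$ and is attained. However, if a process satisfies
\[
\frac1T\int_0^T|q-q_{\rm per}|^2\,dt\longrightarrow0
\]
for some constant or periodic $q_{\rm per}\in L^2_{\rm loc}$, then $\liminf_{T\to\infty}I_T[q,u]/T>e$.
\end{corollary}

\begin{proof}
The first assertion is Lemma~\ref{lem:hor}. Under the displayed condition, the random shifts of $q$ converge in law to the regime of $q_{\rm per}$. If the lower limit were $e$, that regime would be optimal by Lemma~\ref{lem:lsc}, contrary to Theorem~\ref{thm:main}.
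\end{proof}

\section{Illustrative Examples}

The first example shows that neither of the hypotheses $\alpha<1$ and $c>0$ can be dropped. The second shows how easily steady states lose their optimality when both hold. The third relates optimal regimes to the energy expression of \cite{FT}.

\begin{example}\label{ex:one}
Suppose that $\alpha=1$, or that $0<\alpha<1$ and $c\le0$. Then $\gamma\le0$, so $a(\omega)>0$ for $\omega\neq0$. For every admissible $U$ and every regime,
\[
J(q)=\tfrac12\int a\,d\sigma+\E[W(q)-hq]\ge\min_x\big(W(x)-hx\big).
\]
The optimal regimes are exactly the mixtures of steady regimes at minimum points of $W(x)-hx$. Thus, for $0<\alpha\le1$, a problem \eqref{P} with admissible cost and no optimal steady or periodic regime exists if and only if $\alpha<1$ and $c>0$.
\end{example}

\begin{example}\label{ex:two}
Let $U$ be admissible, and suppose that $W(x)-hx$ has two global minimum points, as a symmetric double well does. For $\alpha=1$, both are optimal steady states, and the optimal mean jumps at this value of $h$. Now let $0<\alpha<1$ and $c>0$. If any steady regime were optimal, both of these would be, contradicting Theorem~\ref{thm:nojump}(i). So no steady state is optimal, however small $c$ is and however close $\alpha$ is to $1$.
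\end{example}

\begin{example}
Let $0<\alpha<1$ and $c>0$. Along an optimal regime put $p=-u$ and $\mathcal H=\frac12u^2+U(q)-hq+p\,Dq$. The rescaled regime $q(\lambda\,\cdot)$ has mean cost
\[
\E\big[\tfrac12(\lambda^\alpha Dq-cq)^2+U(q)-hq\big],
\]
which is least at $\lambda=1$. Hence $\E[p\,Dq]=0$, and
\[
\E\big[\mathcal H-(1-\alpha)\,p\,Dq\big]=e .
\]
The expression proposed in \cite{FT} as a fractional energy therefore has the same mean on all optimal regimes, including the aperiodic ones of Theorem~\ref{thm:main}.
\end{example}

\end{document}
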